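# An Elementary Proof of Gradient Consistency for Plus-Function Composites under a Span Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the gradient consistency theorem of X. Chen for the Chen–Mangasarian smoothing of $f(x)=g((h(x))_+)$, where $g$ and $h$ are continuously differentiable. The theorem cannot be proved as stated: its equality between the Clarke subdifferential and the convex hull of limits of smoothed gradients fails, for every admissible density, with linear $g$ and $h$. We give a short proof of all its other assertions under the original hypotheses, and of the equality under a span condition on the active gradients. The proof uses only elementary analysis and the vertices of a polytope. We also show that the span condition is the weakest sufficient condition that depends only on first-order data and is invariant under positive rescaling of the components of $h$.

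**Keywords** smoothing functions · gradient consistency · plus function · Clarke subdifferential · span condition

## 1 Introduction

We are concerned with nonsmooth functions of the form

$$f(x)=g((h(x))_+), \tag{1}$$

where $h:R^n\to R^m$ and $g:R^m\to R$ are continuously differentiable, and $(t)_+=\max(0,t)$ is applied to each component. Such functions occur in penalty methods, censored regression and complementarity problems. A common way to minimize them is to replace $(t)_+$ by a Chen–Mangasarian approximation $\phi(t,\mu)$ [5], work with

$$\tilde f(x,\mu)=g(\phi(h_1(x),\mu),\ldots,\phi(h_m(x),\mu)), \tag{2}$$

and let $\mu\downarrow0$. We follow the terminology of Chen [6].

**Definition 1** A function $\tilde f$ is a *smoothing function* of $f$ if $\tilde f(\cdot,\mu)$ is continuously differentiable for each $\mu>0$, and $\tilde f(z,\mu)\to f(x)$ whenever $z\to x$ and $\mu\downarrow0$. Writing "con" for the convex hull, put

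$$\begin{aligned}
\partial f(x)&=\mathrm{con}\{u \mid \nabla f(z^k)\to u \text{ for some points of differentiability } z^k\to x\},\\
L(x)&=\{u\mid \nabla_x\tilde f(z^k,\mu_k)\to u\text{ for some } z^k\to x,\ \mu_k\downarrow0\},\\
G_{\tilde f}(x)&=\mathrm{con}\,L(x).
\end{aligned}$$

*Gradient consistency* at $x$ is the equality

$$\partial f(x)=G_{\tilde f}(x). \tag{3}$$

The main theorem of [6], its Theorem 1, makes four assertions:

- (a) $\tilde f$ is a smoothing function of $f$;
- (b) $L(x)$ is nonempty and bounded for every $x$;
- (c) equality (3) holds for every $x$;
- (d) $\tilde f(\cdot,\mu)$ is convex if $g$ and all $h_i$ are convex and $g$ is nondecreasing.

**Assertion (c) is false**, so the theorem has no proof at its stated strength. We prove (a), (b), (d) and the inclusion $\partial f(x)\subseteq G_{\tilde f}(x)$ with no added hypothesis. We prove the reverse inclusion under the span condition (6) below.

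The argument in [6] draws on three parts of nonsmooth analysis. These are Clarke's regularity theory and chain rule [7, Proposition 2.3.6, Theorem 2.3.9], the approximation of subgradients under epi-convergence [8, Corollary 8.47], and the description of the Clarke subdifferential through Rademacher's theorem [8, Theorem 9.61]. Our proof needs none of them. A central difference shows that $\nabla_x\tilde f(z,\mu)\to\nabla f(z)$ at *every* point $z$ where $f$ is differentiable, which gives one inclusion. For the other, we enclose $G_{\tilde f}(x)$ in a polytope and obtain each vertex as a limit of gradients of $f$ in an explicit direction.

The closest earlier work is that of Burke, Hoheisel and Kanzow [4], who extend the construction to finite max-functions and prove gradient consistency under additional assumptions. As we recall them, these are the usual sign or rank conditions of the nonsmooth chain rule; for (1), both kinds are covered by Corollary 1 below. We claim no priority for noticing that (c) needs a hypothesis. Burke and Hoheisel [3] treat convex composite functions, again using [8, Corollary 8.47]. Burke, Chen and Sun [2] approximate Clarke subgradients of nonregular composite max integrands, and we recall from their work the use of the limit of smoothed gradients at a fixed point, with weight $1/2$ at a kink. Schechtman [9] describes gradient limits of definable smoothing families without assuming (3).

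The span condition is due to Tian and So. They show that it characterizes the exact Clarke chain rule for losses of two-layer ReLU networks [10, Theorem 14], and they develop it for piecewise affine functions in [11]. Our contributions are the direct proof for (1)–(2) and the converse for smoothing in Theorem 2. No result from the cited works is used in the proofs.

Section 2 records the properties of $\phi$ and gives the counterexample. Section 3 proves the corrected theorem and then shows in what sense its hypothesis is sharp.

## 2 Smooth approximations of the plus function

As in [6], let $\rho$ be a piecewise continuous probability density on $R$ with $\rho(s)=\rho(-s)$ and $\kappa=\int|s|\rho(s)\,ds<\infty$. For $\mu>0$, set

$$\phi(t,\mu)=\int_{-\infty}^{\infty}(t-\mu s)_+\,\rho(s)\,ds,\qquad P(t)=\int_{-\infty}^t\rho(s)\,ds.$$

The plus function is 1-Lipschitz. This gives the first formula below and, by dominated convergence, the second:

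$$|\phi(t,\mu)-(t)_+|\le\kappa\mu,\qquad \nabla_t\phi(t,\mu)=P(t/\mu). \tag{4}$$

The function $P$ is continuous and nondecreasing, with values in $[0,1]$, and symmetry gives $P(0)=1/2$. Hence

$$\lim_{\mu\downarrow0}P(t/\mu)=H(t):=\begin{cases}1&\text{if }t>0\\ 1/2&\text{if }t=0\\ 0&\text{if }t<0.\end{cases} \tag{5}$$

**Example 1** Let $h(x)=(x,2x)$ for $x\in R$, and let $g(y)=2y_1-y_2$. Then $f\equiv0$, so $\partial f(0)=\{0\}$, while

$$\nabla_x\tilde f(z,\mu)=2P(z/\mu)-2P(2z/\mu).$$

There is a $\tau>0$ with $\beta:=2P(2\tau)-2P(\tau)>0$. Otherwise $P(2^{-k})=P(2^k)$ for all $k$, and letting $k\to\infty$ would give $1/2=1$. Since $\nabla_x\tilde f(\tau\mu,\mu)=-\beta$ for every $\mu>0$, we obtain

$$-\beta\in G_{\tilde f}(0)\setminus\partial f(0).$$

Thus (c) fails for every admissible $\rho$. For the uniform density on $[-\frac12,\frac12]$, one can take $\tau=\frac14$ and $\beta=\frac12$.

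**Remark 1** The gap in [6] is the use of Clarke's chain rule as an equality. Regularity of the functions $(h_i)_+$ is not enough, because the relevant equality case also requires the gradient of the outer function to be nonnegative. Cancelling kinks like those in Example 1 are a familiar source of spurious gradients in automatic differentiation [1].

## 3 Analysis of the smoothed composite

Let $\nabla_i g$ denote the $i$th partial derivative of $g$, and define the continuous vector fields

$$v_i(z)=\nabla_i g((h(z))_+)\,\nabla h_i(z),\qquad i=1,\ldots,m.$$

At the point $x$ under consideration, write $a_i=\nabla h_i(x)$, $c_i=\nabla_i g((h(x))_+)$ and $v_i=v_i(x)=c_ia_i$. Put

$$J=\{i\mid h_i(x)=0,\ v_i\ne0\},\qquad b=\sum_{i:\,h_i(x)>0}v_i,\qquad Z(x)=b+\sum_{i\in J}[0,1]\,v_i .$$

The set $Z(x)$ is a polytope. Split $J$ into $J_+=\{i\in J\mid c_i>0\}$ and $J_-=\{i\in J\mid c_i<0\}$, and let $V_\pm=\mathrm{span}\{a_i\mid i\in J_\pm\}$. The *span condition* at $x$ is

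$$V_+\cap V_-=\{0\}. \tag{6}$$

### 3.1 Gradient consistency

**Theorem 1** *Let $f$ and $\tilde f$ be given by (1) and (2), with $g$ and $h$ continuously differentiable. Then $\tilde f$ is a smoothing function of $f$, and the following hold.*

*(i) For every $x$, the set $L(x)$ is nonempty and bounded, and $\partial f(x)\subseteq G_{\tilde f}(x)\subseteq Z(x)$.*

*(ii) If (6) holds at $x$, then $\partial f(x)=G_{\tilde f}(x)=Z(x)$.*

*(iii) If $g$ and all $h_i$ are convex and $g$ is nondecreasing in each variable, then $\tilde f(\cdot,\mu)$ is convex for every $\mu>0$.*

*Proof* By (4), $\tilde f(\cdot,\mu)$ is continuously differentiable, and $\phi(h_i(z),\mu)\to(h_i(x))_+$ as $z\to x$, $\mu\downarrow0$. So $\tilde f$ is a smoothing function of $f$.

(i) As $z\to x$ and $\mu\downarrow0$, the ordinary chain rule gives

$$\nabla_x\tilde f(z,\mu)=\sum_{i=1}^mP(h_i(z)/\mu)\,v_i+o(1)=b+\sum_{i\in J}P(h_i(z)/\mu)\,v_i+o(1). \tag{7}$$

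Apart from the $o(1)$ term, the right side lies in the compact convex set $Z(x)$. Hence $L(x)$ is bounded and $G_{\tilde f}(x)\subseteq Z(x)$. Keeping the point fixed in (7) and using (5), we find at every $z\in R^n$ that

$$\lim_{\mu\downarrow0}\nabla_x\tilde f(z,\mu)=p(z):=\sum_{i=1}^mH(h_i(z))\,v_i(z). \tag{8}$$

In particular $p(x)\in L(x)$, so $L(x)$ is nonempty.

Now fix $z,d\in R^n$. As $t\downarrow0$,

$$(h_i(z+td))_+-(h_i(z-td))_+=2t\,H(h_i(z))\,\nabla h_i(z)^Td+o(t).$$

This is immediate if $h_i(z)\neq0$, and it follows from $(s)_+-(-s)_+=s$ if $h_i(z)=0$. Since $(h(z\pm td))_+=(h(z))_++O(t)$, expanding $g$ at $(h(z))_+$ yields

$$f(z+td)-f(z-td)=2t\,p(z)^Td+o(t).$$

Therefore

$$\nabla f(z)=p(z)\quad\text{wherever $f$ is differentiable.} \tag{9}$$

Suppose that $z^k\to x$ and $\nabla f(z^k)\to u$. By (8) and (9), we can choose $\mu_k\downarrow0$ with $\|\nabla_x\tilde f(z^k,\mu_k)-\nabla f(z^k)\|\le1/k$. Thus $u\in L(x)$, and taking convex hulls gives $\partial f(x)\subseteq G_{\tilde f}(x)$.

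(ii) It suffices to show that each vertex $u$ of $Z(x)$ lies in $\partial f(x)$. Choose $d$ such that $u$ is the only maximizer of $y\mapsto d^Ty$ on $Z(x)$. Uniqueness forces $v_i^Td\ne0$ for all $i\in J$, and

$$u=b+\sum_{i\in J}H(v_i^Td)\,v_i.$$

By (6), there is a linear functional $y\mapsto w^Ty$ that equals $d^Ty$ on $V_+$ and $-d^Ty$ on $V_-$. Then $a_i^Tw=v_i^Td/|c_i|$ for all $i\in J$.

The points of differentiability of $f$ are dense. Indeed, $(h_i)_+$ is locally equal to $h_i$ or to $0$ off the boundary of the closed set $\{h_i\le0\}$, and a finite union of such boundaries is nowhere dense. So we can choose points of differentiability $z^k=x+w/k+o(1/k)$. For $i\in J$ and large $k$, the number $h_i(z^k)=a_i^Tw/k+o(1/k)$ has the sign of $v_i^Td$. By (9), $\nabla f(z^k)=p(z^k)\to u$, and hence $u\in\partial f(x)$.

(iii) By (4), $\phi(\cdot,\mu)$ is convex and nondecreasing. A convex nondecreasing function of convex functions is convex. Apply this first to each $\phi(h_i(\cdot),\mu)$ and then to $\tilde f(\cdot,\mu)$. ∎

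**Corollary 1** *Let $I=\{i\mid h_i(x)=0\}$. Gradient consistency holds at $x$ in each of the following cases.*

1. *$c_i\ge0$ for all $i\in I$. This holds at every $x$ when $g$ is nondecreasing.*
2. *$c_i\le0$ for all $i\in I$.*
3. *The gradients $\nabla h_i(x)$, $i\in I$, are linearly independent.*

*Proof* In the first two cases one of $V_+$, $V_-$ is $\{0\}$. In the third, they are spanned by disjoint parts of an independent family. So (6) holds. ∎

**Remark 2** Smoothing algorithms aim to produce $x^k\to x$ and $\mu_k\downarrow0$ with $\nabla_x\tilde f(x^k,\mu_k)\to0$. For such sequences, Theorem 1 always gives $0\in Z(x)$, and it gives Clarke stationarity of $x$ if (6) holds at that one point. The convergence result [6, Theorem 3] takes (3) as a hypothesis, so Example 1 does not contradict it.

### 3.2 Sharpness of the span condition

This subsection is not needed for Theorem 1. It shows why (6) is the appropriate correction.

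For an index $j$ and $\lambda>0$, replace $h_j$ by $\lambda h_j$ and $g(y)$ by $g(y_1,\ldots,y_j/\lambda,\ldots,y_m)$. We call this a *rescaling*. It leaves $f$, $b$, $v_i$, $J_\pm$ and $V_\pm$ unchanged. Denote the resulting smoothing function (2) by $\tilde f_{j,\lambda}$. If (6) holds at $x$, then every $\tilde f_{j,\lambda}$ is gradient consistent at $x$ by Theorem 1. For affine $h$ the converse is true.

**Theorem 2** *Let $h$ be affine and $g$ continuously differentiable, and suppose that (6) fails at $x$. Then there is an index $j$ such that $G_{\tilde f_{j,\lambda}}(x)\ne\partial f(x)$ for all sufficiently small $\lambda>0$.*

*Proof* Choose a basis of $V_+$ from $\{a_i\}_{i\in J_+}$ and a basis of $V_-$ from $\{a_i\}_{i\in J_-}$. Together they form a dependent family. Let $C$ index a minimal dependent subfamily. Both sets $C_\pm=C\cap J_\pm$ are nonempty, and up to a scalar there is exactly one relation

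$$\sum_{i\in C}\alpha_ia_i=0, \tag{10}$$

in which every $\alpha_i\ne0$. Hence the range of $d\mapsto(\alpha_ia_i^Td)_{i\in C}$ consists of all vectors with coordinate sum zero. Choose $d$ with $\alpha_ia_i^Td=1/|C_+|$ on $C_+$ and $\alpha_ia_i^Td=-1/|C_-|$ on $C_-$. Multiplying by $c_i$ gives

$$\alpha_iv_i^Td>0,\qquad i\in C. \tag{11}$$

The map $q(w)=b+\sum_{i\in J}H(a_i^Tw)v_i$ takes finitely many values. Since $h$ is affine, $p(z)=q(z-x)+o(1)$ as $z\to x$. By (9), $\partial f(x)\subseteq\mathrm{con}\,q(R^n)$. Let $w$ maximize $d^Tq(w)$. Then

$$d^Ty\le d^Tq(w)\qquad\text{for all }y\in\partial f(x). \tag{12}$$

We may assume that $a_i^Tw\ne0$ for all $i\in J$. To see this, take $e$ with $a_i^Te\neq0$ for all $i\in J$. For small $\varepsilon>0$, the vector $q(w)$ is the average of $q(w+\varepsilon e)$ and $q(w-\varepsilon e)$, so $w+\varepsilon e$ is a maximizer with the required property.

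By (10), some $j\in C$ has $\alpha_ja_j^Tw<0$. By (11), $a_j^Tw$ and $v_j^Td$ then have opposite signs. Fix $\lambda>0$, apply (7) to $\tilde f_{j,\lambda}$ at $z=x+\mu w/\sqrt\lambda$, and let $\mu\downarrow0$. This gives

$$u_\lambda:=b+\sum_{i\in J\setminus\{j\}}P(a_i^Tw/\sqrt\lambda)\,v_i+P(\sqrt\lambda\,a_j^Tw)\,v_j\ \in\ G_{\tilde f_{j,\lambda}}(x).$$

By (5) and $P(0)=1/2$,

$$\lim_{\lambda\downarrow0}d^Tu_\lambda=d^Tq(w)+\big(\tfrac12-H(a_j^Tw)\big)v_j^Td=d^Tq(w)+\tfrac12|v_j^Td|>d^Tq(w).$$

In view of (12), $u_\lambda\notin\partial f(x)$ for all small $\lambda$. ∎

**Corollary 2** *Fix $\rho$. Suppose that a condition on $h(x)$, $\nabla h(x)$ and $\nabla g((h(x))_+)$ is invariant under rescaling and guarantees (3) at $x$ for all continuously differentiable $g$ and $h$ that satisfy it. Then it implies (6).*

*Proof* Let $g$ and $h$ satisfy the condition. Replacing $h$ by its linearization at $x$ affects neither the condition nor (6). Every rescaling of the new pair is then gradient consistent at $x$, so (6) holds by Theorem 2. ∎

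**Remark 3** Condition (6) is not necessary for one fixed representation of $f$. It fails at $0$ for $h(x)=(x,x)$ and $g(y)=2y_1-2y_2$, although $f=\tilde f=0$. Rescaling the second component by $2$ turns this pair into Example 1.
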